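# Counting with Stacked LayerNorms: Each Normalization Halves the Excess Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

A softmax attention head with a regression read-out can count to $L$ only if its parameter norms grow with $L$. Shaffy et al. (2026) showed that one learned post-normalization lowers the required norm from $\Theta(L)$ to $\Theta(L^{3/4})$. We determine how far this effect goes. If the same head is followed by $k$ LayerNorms, with nothing between them but their own gains and biases, the minimum norm is
$$\Theta\big(L^{1/2+2^{-k-1}}/d^{1/4}\big)$$
in every dimension $d\ge 2k+2$, with absolute constants. The exponents $1$ and $3/4$ therefore continue as $5/8, 9/16,\dots$, and $\log_2\log L+O(1)$ normalizations are necessary and sufficient to reach the limiting rate $\sqrt L$. The lower bound permits arbitrary width and arbitrary linear maps between the normalizations. ReLU feed-forward sublayers of fixed size do not improve its exponent, whereas one more LayerNorm is worth exactly as much as doubling the number of heads. The construction turns each gain and bias into a Newton step. The lower bound studies the $2^k$ functions obtained by changing the signs of the square roots inside the normalizations.

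## 1 Introduction

Softmax attention returns an average, so it represents a growing count by points in a bounded set. A linear read-out recovers the count only where these points are almost evenly spaced, and it pays in parameter norm for magnifying that region.

Shaffy et al. (2026) computed this cost for one attention head and at most one layer normalization (LN). Their best softmax configuration is learned post-LN, which needs norm $\Theta(L^{3/4})$ to count to length $L$. Merely producing outputs as large as $L$ needs only norm $\sqrt L$, since the gain and the read-out multiply. We call the gap between the exponents $3/4$ and $1/2$ the *excess exponent*.

A standard post-LN transformer block contains two normalizations. This raises the question of whether the saving can be repeated. We show that it can be repeated indefinitely, and we find the exact rate.

We prove the following results.

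- **A tight rate for every number of normalizations.** Each added LayerNorm halves the excess exponent. The construction uses one head, identity projections, and no weight matrices (Theorem 1).
- **A lower bound that survives the other parts of a block.** With $H$ heads and $k$ normalizations in series, the least possible read-out magnification is $\Theta(L^{1+1/(2^kH)})$, even if all internal weights are unbounded. ReLU sublayers of fixed size change only the constant (Theorem 2).
- **Constant dimension.** In dimension eight, $\Theta(\log\log L)$ normalizations are necessary and sufficient for norm $O(\sqrt L)$ (Theorem 3).
- **Paths around the normalizations.** Such paths allow a faster decrease, by a factor between three and four per normalization. Order $\log\log L$ normalizations remain necessary (Theorem 4).

## 2 Related work

The closest work is Shaffy et al. (2026). We use their task, their norm budget, and their choice of embeddings that realizes an affine line before normalization. Their post-LN rates are the case $k=1$ of Theorem 1. Their lower bounds analyze one normalized line, a description that no longer holds after a second normalization. Earlier, Yehudai et al. (2024) and Behrens et al. (2025) related counting to the embedding dimension and the feed-forward sublayer. Ouellette et al. (2023) found experimentally that LN can impede counting on larger inputs.

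Normalization has also been studied as a source of expressive power. Chiang and Cholak (2022) use it to keep predictions confident on long inputs. Ni et al. (2024) show that alternating linear maps and LN can fit arbitrary labels on a finite sample. Ni et al. (2025) prove universal approximation for LN units placed in parallel. Hsu (2026) and Rajaraman et al. (2026) obtain lower bounds on the number of heads by treating attention as a rational function, which is also our first step. These papers do not determine the norm cost of counting.

Our lower bound borrows three ideas. Hilbert (1899) observed that nested square roots of sums of squares stay real under every change of signs, and used this to separate ruler-and-gauge from ruler-and-compass constructions. Comparing logarithmic averages of a rational function on two sets is the classical approach to Zolotarev's problem (Gonchar, 1969). We count ReLU activation patterns along a line as in Telgarsky (2016). The additional point here is that every sign change produces a *bounded* function, which must cross the target line. Accounting for these crossings gives the sharp exponent.

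## 3 Problem setup

An input contains $n$ spaces and $m$ letters, followed by a boundary token. The domain is $\mathcal T_L=\{(n,m)\in\mathbb N_0^2:n+m\le L\}$, and the target is $n$. Throughout, $L\ge4$ and $k\ge1$. Norms are Euclidean, $\log$ is the natural logarithm, and arithmetic is exact.

**Model.** The embeddings are $e_s,e_\ell,e_\#\in\mathbb R^d$. With identity projections, token $a$ has score $c_a=e_a^\top e_\#/\sqrt d$, and the head returns
$$h(n,m)=\frac{ne^{c_s}e_s+me^{c_\ell}e_\ell+e^{c_\#}e_\#}{ne^{c_s}+me^{c_\ell}+e^{c_\#}}.$$
Let $P$ subtract the coordinate mean, and put
$$\mathrm{LN}_0(u)=\sqrt d\,\frac{Pu}{\|Pu\|},\qquad \mathrm{LN}_{g,\beta}(u)=g\odot\mathrm{LN}_0(u)+\beta.$$
A *stack* of $k$ normalizations predicts
$$\hat y(n,m)=w^\top\big(\mathrm{LN}_{g_k,\beta_k}\circ\cdots\circ\mathrm{LN}_{g_1,\beta_1}\big)\big(h(n,m)\big).$$
In the *bare* variant, the last normalization is $\mathrm{LN}_0$ and the others remain learned. All normalizations must be defined on $\mathcal T_L$.

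**Error and budget.** Write $E=\max_{\mathcal T_L}|\hat y(n,m)-n|$. The budget $B_{\min}(L,d,k)$ is the infimum of those $B$ for which some stack has $E<1/2$ while each embedding, gain, bias and read-out has norm at most $B$.

**Larger networks.** Our lower bounds concern a wider class. Let $z_0$ be the boundary output of one layer of $H$ softmax heads without positional encoding. Arbitrary projections, normalized embeddings and a residual connection are allowed in this layer. A *serial network* computes
$$z_j=\mathcal N_j(\Phi_j(z_{j-1})),\qquad \mathcal N_j(u)=\frac{Pu}{\sqrt{\|Pu\|^2+\epsilon_j}},\qquad \hat y=t+v^\top z_k, \tag{1}$$
with any dimensions and any stability constants $\epsilon_j\ge0$. One may also take $P=I$, as in RMSNorm.

Each $\Phi_j$ is a ReLU network, possibly with internal skip connections. Together they have $D$ hidden layers of width at most $W$. When $D=0$, they are affine maps.

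The *magnification* is $M=\|v\|$. No other weight is constrained. A stack is a serial network with $H=1$ and $D=0$, and its budget gives
$$M\le\sqrt d\,B\quad\text{(bare)},\qquad M=\sqrt d\,\|g_k\odot w\|\le\sqrt d\,B^2\quad\text{(learned)}. \tag{2}$$
Since $\|z_k\|\le1$, error below $1/2$ forces $M>(L-1)/2$. We call this the *range bound*. For learned stacks it gives $B=\Omega(\sqrt L/d^{1/4})$.

## 4 Counting with repeated normalization

All proofs are in the appendices.

### 4.1 Gains and biases: the error is squared

**Theorem 1 (Stacked post-normalization).** *Let $d\ge2k+2$.*

*(a) **Bare last normalization.***
$$B_{\min}(L,d,k)=\Theta\big(L^{1+2^{-k}}/\sqrt d\big).$$

*(b) **Learned last normalization.***
$$B_{\min}(L,d,k)=\Theta\big(L^{1/2+2^{-k-1}}/d^{1/4}\big).$$

*The constants do not depend on $L$, $d$ or $k$. The lower bounds hold in every dimension.*

Because the constants are absolute, $k$ may grow with $L$. The budget is within a constant factor of the range bound exactly when $2^{-k}\log L=O(1)$, that is, when $k\ge\log_2\log L-O(1)$.

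**Why a second normalization helps.** Put $x=\omega n$, where $1/\omega$ is the magnification. The construction of Shaffy et al. normalizes the vector $(x,1)$ and predicts $n/r$, where $r=\sqrt{1+x^2}$. Its only error is that $r$ differs from one.

Adding a bias $b$ after dividing by $r$ gives the same direction as adding $br$ before dividing. The next normalization sees only this direction. A gain and bias can therefore perform the update
$$y\longmapsto Gy+b\|y\|,\qquad G\text{ diagonal}. \tag{3}$$
Suppose one coordinate of $y$ is a known constant $a$. Replace it by $a-(r-1)/a$, which is a Newton-type step toward $\|y\|=1$. The new length $r'$ satisfies
$$r'^2=1+(1+a^{-2})(r-1)^2. \tag{4}$$
The length error has been squared, and the coordinate holding the count is unchanged. After $k-1$ steps, the relative error has order $x^{2^k}$. The counts may then occupy an interval of $x$ of length about $L^{-2^{-k}}$, which requires magnification about $L^{1+2^{-k}}$.

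The updates (3) used here do not depend on $L$. At fixed $k$ and $d$, the same rates also hold with any fixed positive stability constant (Appendix B.3).

### 4.2 The lower bound: every branch crosses the target

**Theorem 2 (Serial networks).** *Put $N=2^kH$. There are absolute constants $c,C>0$ for which the following hold.*

*(a) **Error.** Every serial network with $D=0$ and $L\ge4N$ satisfies*
$$E\ge\min\Big\{\frac L4,\;L\Big(\frac{L}{CM}\Big)^{N}\Big\}.$$

*(b) **Rounding.** Every serial network with $E<1/2$ satisfies*
$$M\ge c\,(L/R)^{1+1/N},\qquad R=(1+NW)^D.$$

*(c) **Tightness.** Some serial network with $D=0$ has $E<1/2$ and $M=2L^{1+1/N}$.*

A standard post-LN block with a ReLU sublayer has $k=2$. For fixed head count and feed-forward width, it therefore needs magnification of order $L^{1+1/(4H)}$. Given enough model dimension, the construction attains this order with the feed-forward sublayer set to zero.

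**Why the exponent cannot fall faster.** Take $D=0$ and treat the count as a real variable $x$. The prediction contains $k$ nested square roots. Changing their signs gives $K=2^k$ functions $f_1,\dots,f_K$, which we call *branches*. Only $f_1$ is computed by the network. All the branches are real and bounded, since each is a read-out of a vector of norm at most one.

After clearing denominators, $\prod_i(x-f_i(x))$ is a polynomial of degree at most $N+K$. Every bounded continuous function crosses the line $Y=x$, so the other branches use at least $K-1$ of its roots. At most $N+1$ remain for the actual prediction. This is the order of contact that the construction achieves. Lemma 1 in Appendix A turns this count into an error bound that uses only the integer inputs.

### 4.3 Fixed dimension: coordinates can be reused

Each step (4) consumes a constant coordinate. Two extra normalizations can merge the used coordinates and supply new ones.

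**Theorem 3 (Fixed dimension).** *Let $d\ge8$ and*
$$\alpha=1-\frac{2}{\lfloor d/2\rfloor-1}.$$
*For every $k$, both upper bounds of Theorem 1 hold with $\alpha k$ in place of $k$ in the exponent.*

At $d=8$ we have $\alpha=1/3$. A stack of $\lceil3\log_2\log L\rceil$ learned normalizations then counts with budget $O(\sqrt L)$. The lower bound of Theorem 1 shows that this number has the optimal order.

### 4.4 Bypass connections: a larger base

A *bypass network* is defined by (1), except that $\Phi_j$ may read all of $z_0,\dots,z_{j-1}$. This class includes parallel normalizations and pre-LN residual feed-forward sublayers, followed by a final normalization.

**Theorem 4 (Bypass networks).** *Parts (a) and (b) of Theorem 2 hold for bypass networks with $N=2\cdot4^{k-1}H$. Conversely, for $k\ge2$, some bypass network with $H=1$ and $D=0$ has $E<1/2$ and*
$$M\le2k\,L^{1+1/(2\cdot3^{k-1})}.$$

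The serial assumption in Theorem 2 is thus needed for its exact exponent. Without that assumption, a network of fixed size still cannot reach $M=O(L)$. For fixed $H$ and $D=0$, reaching it requires $k\ge\frac12\log_2\log L-O(1)$.

### 4.5 The rates, compared

The table gives the rates at fixed $k$ and fixed, sufficiently large dimension.

| Learned normalizations | Budget $B_{\min}$ | Length supported by budget $B$ | Source |
|---|---|---|---|
| 0 | $\Theta(L)$ | $\Theta(B)$ | Shaffy et al. |
| 1 | $\Theta(L^{3/4})$ | $\Theta(B^{4/3})$ | Shaffy et al. |
| 2 | $\Theta(L^{5/8})$ | $\Theta(B^{8/5})$ | Theorem 1 |
| 3 | $\Theta(L^{9/16})$ | $\Theta(B^{16/9})$ | Theorem 1 |
| $k$ | $\Theta(L^{1/2+2^{-k-1}})$ | $\Theta(B^{2/(1+2^{-k})})$ | Theorem 1 |

The constants in the construction are small. At $d=16$ and $B=1000$, the construction of Shaffy et al. guarantees length $20{,}000$. Ours guarantees more than $83{,}000$ with two normalizations and more than $1.2$ million with seven.

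## 5 Conclusion

The saving from post-normalization is the first step of a quadratically convergent iteration that LayerNorm can run with its own gains and biases. Among serial networks, this iteration has the optimal exponent at every depth. It reaches the range bound, up to a constant, after $\log_2\log L+O(1)$ normalizations.

**Limitations.** These results concern representation, and we make no claim about training. They do not cover positional encodings, further attention layers, or smooth activations such as GELU. We have not optimized the lower-bound constant. The exact exponent remains open for stacks in dimension below $2k+2$ and for bypass networks.

## A A lemma on bounded branches

**Lemma 1 (Crossing obstruction).** *Let $1\le K\le N$. Let $f_1,\dots,f_K:\mathbb R\to\mathbb R$ be real-analytic with $|f_i-t|\le M$. Suppose that, for a real-analytic function $\Delta$ without real zeros,*
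$$F(x,Y)=\Delta(x)\prod_{i=1}^K\big(Y-f_i(x)\big)$$
*is a polynomial whose degree in $x$ is at most $N$. If $L\ge4N$, $0<\delta\le L/4$, and $|f_1(n)-n|\le\delta$ for $n=0,\dots,L$, then*
$$\delta\ge L\Big(\frac{L}{e^{25}M}\Big)^N.$$

*Proof.* The counts $0$ and $L$ give $2M\ge L-2\delta$, so $M\ge L/4$. Also $|t|\le M+\delta\le2M$. Put $T=6M$. Then $T\ge L$ and $|f_i|\le T/2$ on $\mathbb R$.

We compare the target line with a steeper line. For a point $\xi\in[0,L]$ chosen below, let
$$p(x)=F(x,x),\qquad q(x)=F(x,2x-\xi),\qquad \Psi(x)=\frac{p(x)}{q(x)}=\prod_{i=1}^K\frac{x-f_i(x)}{2x-\xi-f_i(x)}.$$
Both $p$ and $q$ are nonzero polynomials of degree at most $N+K\le2N$.

Let $S$ consist of the integers in $[0,L]$ at distance at least $1/2$ from every complex root of $p$. Each root excludes at most one integer, so $|S|\ge L/2$. Write $\langle\cdot\rangle_{\rm near}$ for the uniform average over $S$, and $\langle\cdot\rangle_{\rm far}$ for the uniform average over $[T,2T]$.

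**Step 1: the two averages of $\log|\Psi|$.** For $n\in S$ we have $|n-\xi|\le L$. The $i$th factor of $|\Psi(n)|$ is therefore at most
$$1+\frac{L}{|2n-\xi-f_i(n)|}.$$
For $i=1$, it is at most $\delta/L$ times this quantity. For every real $a$,
$$\frac1L\int_0^L\log\Big(1+\frac{L}{|\xi-a|}\Big)d\xi\le2\int_0^{1/2}\log(1+1/u)\,du=\log\frac{27}4<2.$$
Averaging over $\xi$, we can thus fix a value for which $q$ has no zero in $S$ and
$$\langle\log|\Psi|\rangle_{\rm near}\le\log(\delta/L)+2K.$$
On $[T,2T]$, each numerator factor of $\Psi$ is at least $T/2$, and each denominator factor lies in $[T/2,9T/2]$. Hence $|\Psi|\ge9^{-K}$ there, and
$$\langle\log|\Psi|\rangle_{\rm far}-\langle\log|\Psi|\rangle_{\rm near}\ge\log(L/\delta)-5K. \tag{5}$$

**Step 2: the contribution of one root.** For $\zeta\in\mathbb C$, put
$$V(\zeta)=\langle\log|x-\zeta|\rangle_{\rm far}-\langle\log|x-\zeta|\rangle_{\rm near},\qquad \phi(\zeta)=\log\frac{\max(|\zeta|,T)}{\max(|\zeta|,L)}.$$
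The left side of (5) equals $\sum_{p(\zeta)=0}V(\zeta)-\sum_{q(\zeta)=0}V(\zeta)$, with multiplicities. The function $\phi$ takes values in $[0,\log(T/L)]$. It is nonincreasing in $|\zeta|$ and constant for $|\zeta|\le L$.

The far average of $\log|x-\zeta|$ is at least $\log(T/(2e))$, its value when $\zeta$ is the midpoint of the interval. If $|\zeta|\ge4T$, it is also at least $\log(|\zeta|/2)$. Together with the triangle inequality, this gives
$$\log\frac{\max(|\zeta|,T)}{8e}\le\langle\log|x-\zeta|\rangle_{\rm far}\le\log\big(3\max(|\zeta|,T)\big).$$

The near average is at most $\log(2\max(|\zeta|,L))$. If $\zeta$ is a root of $p$, its $j$th nearest point in $S$ is at distance at least $\max\{1/2,(j-1)/2\}\ge j/4$. The geometric mean of these distances is at least $|S|/(4e)\ge L/(8e)$. It is also at least $|\zeta|/2$ when $|\zeta|\ge2L$. For roots of $p$, therefore,
$$\langle\log|x-\zeta|\rangle_{\rm near}\ge\log\frac{\max(|\zeta|,L)}{16e}.$$
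Since $\log(48e)<5$ and $\log(16e)<4$, we obtain
$$V\le\phi+5\ \text{ at roots of }p,\qquad V\ge\phi-4\ \text{ at roots of }q. \tag{6}$$

**Step 3: each branch cancels one root.** Put $\psi_i(x)=x-f_i(x)$, which tends to $\pm\infty$ as $x\to\pm\infty$. The corresponding factor of $q$ is $\psi_i(x)+x-\xi$.

If $\psi_i(\xi)\le0$, choose a zero $a_i\ge\xi$ of $\psi_i$. The factor of $q$ is nonpositive at $\xi$ and nonnegative at $a_i$, so it has a zero $b_i\in[\xi,a_i]$. If $\psi_i(\xi)>0$, the same argument gives zeros $a_i<\xi$ and $b_i\in[a_i,\xi]$. In both cases $|b_i|\le\max(|a_i|,L)$, and so $\phi(b_i)\ge\phi(a_i)$.

The factors are analytic, so the multisets $\{a_i\}$ and $\{b_i\}$ are contained in the root multisets of $p$ and $q$. Pairing them leaves at most $N$ roots of $p$. Since $\phi\ge0$,
$$\sum_{p(\zeta)=0}\phi(\zeta)-\sum_{q(\zeta)=0}\phi(\zeta)\le N\log(T/L).$$
Combining this with (5) and (6) gives
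$$\log(L/\delta)\le N\log(6M/L)+18N+5K\le N\log(e^{25}M/L).\qquad\square$$

## B Proof of Theorem 1

The lower bounds follow from (2) and Theorem 2(b), whose proof in Appendix C does not use this appendix. We prove the upper bounds here.

### B.1 Realization

Fix $\omega>0$ and put $x=\omega n$. A *program* is a sequence of functions $y_1(x),\dots,y_k(x)\in\mathbb R^\nu$ with
$$y_{j+1}=G_jy_j+b_j\|y_j\|,$$
where the diagonal matrices $G_j$ and the vectors $b_j$ do not depend on $x$.

**Lemma 2 (Programs are stacks).** *Suppose that $2\nu\le d$ and $y_1=(x,a)$ for a constant unit vector $a$. Suppose also that no $y_j$ vanishes for $n=0,\dots,L$, and that the first coordinate of $y_k$ is $x$. Then some stack predicts $\hat y(n,m)=n/\|y_k\|$ on $\mathcal T_L$. Its budget is $1/(\omega\sqrt d)$ in the bare case and $(\sqrt2/(\omega\sqrt d))^{1/2}$ in the learned case.*

*Proof.* The map
$$Ju=2^{-1/2}(u_1,-u_1,\dots,u_\nu,-u_\nu,0,\dots,0)$$
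is an isometry into the centered subspace of $\mathbb R^d$. Put $v_0=J(1,0,\dots,0)$, $A=J(0,a)$ and $o=\mathbf 1/\sqrt d$. Following Shaffy et al., take $\lambda>0$ and
$$e_\#=\lambda(A+o),\qquad e_s=\lambda(\omega v_0+2o),\qquad e_\ell=0.$$
Then $c_s=c_\#$, and $Ph(n,m)$ is a positive multiple of $Jy_1$ for every $m$.

For $j<k$, let $\tilde g_j$ list each diagonal entry of $G_j$ twice, padded by zeros. Set $g_j=\lambda\tilde g_j/\sqrt d$ and $\beta_j=\lambda Jb_j$. Then
$$g_j\odot\frac{\sqrt d\,Jy_j}{\|y_j\|}+\beta_j=\frac{\lambda}{\|y_j\|}Jy_{j+1}.$$
By induction, the last bare normalized vector is $\sqrt d\,Jy_k/\|y_k\|$. A small $\lambda$ puts all vectors chosen so far within any positive budget.

In the bare case, take $w=v_0/(\omega\sqrt d)$. In the learned case, take $w=Bv_0$, $g_k=(B/\sqrt2)(1,1,0,\dots,0)$ and $\beta_k=0$, where $B^2=\sqrt2/(\omega\sqrt d)$. Both choices predict $x/(\omega\|y_k\|)=n/\|y_k\|$. $\square$

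### B.2 Squaring the length error

Put $a_j=2^{-(j+1)/2}$ for $j\ge1$, so that $\sum_{j\ge1}a_j^2=1/2$. *Correction $j$* acts on a vector $y$ that has a designated coordinate equal to $a_j$. It replaces this coordinate by
$$(1+a_j^{-2})a_j-\frac{\|y\|}{a_j}=a_j-\frac{\|y\|-1}{a_j}$$
and leaves the others unchanged. This is a program step.

**Lemma 3 (Quadratic convergence).** *If the initial length is $1+u_1$ with $u_1\ge0$, then the length after corrections $1,\dots,k-1$ is $1+u_k$, where*
$$0\le u_k\le2^{-k-2}(8u_1)^{2^{k-1}}.$$

*Proof.* If the length before correction $j$ is $r=1+u_j$, the squared length afterwards is
$$r^2-2(r-1)+a_j^{-2}(r-1)^2=1+(1+2^{j+1})u_j^2.$$
Hence $0\le u_{j+1}\le2^{j+1}u_j^2$. Equivalently, $2^{j+3}u_{j+1}\le(2^{j+2}u_j)^2$, and the claim follows by induction. $\square$

Start from $y_1=(x,a_0,a_1,\dots,a_{k-1})\in\mathbb R^{k+1}$, where $a_0$ is chosen so that the constants form a unit vector. Then $u_1\le x^2/2$. Lemmas 2 and 3 give, on all of $\mathcal T_L$,
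$$0\le n-\hat y(n,m)\le nu_k\le2^{-k-2}L\,(2\omega L)^{2^k}. \tag{7}$$
With $1/\omega=2L^{1+2^{-k}}$, the error is at most $1/8$. The budgets in Lemma 2 prove both upper bounds. $\square$

### B.3 A positive stability constant

Fix $k$, $d\ge2k+2$ and $\varepsilon>0$, and replace $\|Pu\|$ by $\sqrt{\|Pu\|^2+d\varepsilon}$ in every normalization. The lower bounds already cover this case.

For the upper bounds, keep the program, $\omega$, and the formulas of Lemma 2, with two changes. Take $\lambda^2=\mu/\omega$ for a large constant $\mu$, and set
$$e_s=\lambda(v_0+\kappa o),\qquad \kappa=2+\sqrt d\,(\log\omega)/\lambda^2.$$
For $\mu$ large in terms of $d$, we have $0\le\kappa\le2$ and $c_\#\ge L$. Moreover $e^{c_s-c_\#}=\omega$, so
$$Ph=\lambda Jy_1/Z,\qquad Z=1+x+me^{-c_\#}\in[1,3],\qquad x\in[0,1/2].$$

The last normalized vector is a function of $(x,Z,\varepsilon/\lambda^2)$ that does not otherwise depend on $L$. It is smooth near the compact set $[0,1/2]\times[1,3]\times\{0\}$, because every $\|y_j\|\ge1$. The stability constant therefore changes the prediction by
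$$O_{k,d}\big(\varepsilon/(\omega\lambda^2)\big)=O_{k,d}(\varepsilon/\mu),$$
which is below $1/4$ for large $\mu$. The rescaled vectors have norm $O_{k,d,\varepsilon}(\omega^{-1/2})$, so both rates in $L$ are preserved.

## C Proof of Theorem 2

Sections C.1 and C.2 treat serial and bypass networks together. We use $N=2^kH$ in the serial case and $N=2\cdot4^{k-1}H$ in the bypass case.

### C.1 The branches of a network

Restrict to $m=0$. Each head returns $(nu+\gamma u')/(n+\gamma)$ for fixed vectors $u,u'$ and some $\gamma>0$. Thus $z_0=y_0(n)/r_0(n)$, where
$$r_0(x)=\prod_{i=1}^H(x+\gamma_i)$$
and $y_0$ is a vector of polynomials of degree at most $H$. Here $x$ denotes the unscaled count.

Define the common denominator $\pi_j$ to be $r_j$ in the serial case and $r_0r_1\cdots r_j$ in the bypass case. For $\eta\ge0$, define recursively
$$y_j=\pi_{j-1}P\Phi_j(\cdot),\qquad r_j=\sqrt{\|y_j\|^2+\epsilon_j\pi_{j-1}^2+\eta},\qquad z_j=y_j/r_j. \tag{8}$$
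At $\eta=0$, this is the original network on $n=0,\dots,L$. Its outputs there are continuous in $\eta$. Any strict error bound is therefore preserved for some $\eta>0$, which we now fix.

Suppose the $\Phi_j$ are affine. In the two cases, (8) becomes respectively
$$y_j=A_jy_{j-1}+b_jr_{j-1},\qquad\quad y_j=b_j\pi_{j-1}+\sum_{i<j}A_{ji}\,y_i\prod_{l<j,\;l\ne i}r_l.$$
In particular, $y_j$ and the radicand of $r_j$ are polynomials in $x,r_1,\dots,r_{j-1}$.

For $\sigma\in\{\pm1\}^k$, run these polynomial recursions with the sign $\sigma_j$ on the $j$th square root. Denote the results by $y_j^\sigma$ and $r_j^\sigma$. Every radicand is at least $\eta$, so these functions are real-analytic on all of $\mathbb R$. The branches
$$f_\sigma=t+v^\top y_k^\sigma/r_k^\sigma$$
satisfy $|f_\sigma-t|\le M$. The all-plus branch is the prediction of (8). With $\Delta=\prod_\sigma r_k^\sigma$, put
$$F(x,Y)=\Delta(x)\prod_\sigma\big(Y-f_\sigma(x)\big)=\prod_\sigma\big((Y-t)r_k^\sigma-v^\top y_k^\sigma\big).$$

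This is a polynomial in $x$ and $Y$. Indeed, the product over $\sigma_k$ is even in $r_k$, so substituting the radicand for $r_k^2$ eliminates $r_k$. The same operation then eliminates $r_{k-1},\dots,r_1$.

It remains to bound the degree. By induction on $j\ge1$, as $|x|\to\infty$, both $y_j^\sigma$ and $r_j^\sigma$ are $O(|x|^H)$ in the serial case and $O(|x|^{2^{j-1}H})$ in the bypass case. There are $2^k$ factors in $F$, so $F(x,Y)=O(|x|^N)$ for each fixed $Y$. Hence $\deg_xF\le N$.

Lemma 1 now applies with $K=2^k$. If $E<L/4$, use it for each $\delta\in(E,L/4)$, with a suitably small $\eta$, and let $\delta\downarrow E$. This proves (a) with $C=e^{25}$.

### C.2 Rounding and ReLU sublayers

Suppose $E<1/2$, and fix $\eta>0$ so that (8) also has error below $1/2$. We claim that $\{0,\dots,L\}$ splits into at most $R=(1+NW)^D$ runs of consecutive integers, on each of which every ReLU is always active or always inactive.

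Process the hidden layers in order, and consider a run on which all earlier layers have fixed states. Freeze those states, making those layers affine. On this run, a preactivation inside $\Phi_{j+1}$ equals $U/\pi_j$, where $U$ is a polynomial in $x,r_1,\dots,r_j$ and $j\le k-1$. By the elimination and growth arguments of C.1,
$$\prod_{\sigma\in\{\pm1\}^j}\big(U^\sigma-\tau\pi_j^\sigma\big)$$
is a polynomial in $x$ of degree at most $N$. It is nonzero for all but finitely many $\tau$, since every $\pi_j^\sigma(0)\ne0$.

Choose such a $\tau>0$ smaller than all positive values of the preactivation on the run. Each change of state between consecutive integers forces a root between them. The unit therefore changes state at most $N$ times. A layer splits each run into at most $1+NW$ runs, which proves the claim.

Suppose $L/R\ge4$. Some run $\{n_0,\dots,n_0+L'\}$ has $L'\ge L/R-1\ge L/(2R)\ge2$. Freeze all ReLUs on this run, form the branches as in C.1, and translate both $x$ and $Y$ by $n_0$.

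- If $L'\ge4N$, Lemma 1 with $\delta=1/2$ gives $M\ge e^{-25}(L')^{1+1/N}$.
- If $L'<4N$, then $(L')^{1/N}\le4$. The range bound gives $M>(L'-1)/2\ge(L')^{1+1/N}/16$.

Finally, if $L/R<4$, then $(L/R)^{1+1/N}<16$, while $M>(L-1)/2>1$. Thus (b) holds with $c=e^{-25}/4$. $\square$

### C.3 The construction with several heads

Let $N=2^kH$, and again put $x=\omega n$. The polynomial
$$\tfrac12-x^2+\tfrac12(2x^2)^H$$
is nonnegative, because $u\le1+u^H$ for $u\ge0$. By factoring it over $\mathbb C$, write it as $q_1^2+q_2^2$ with real polynomials of degree at most $H$. Take
$$y_1=\big(x,a_0,a_1,\dots,a_{k-1},q_1(x),q_2(x)\big),$$
now choosing $a_0$ so that the squares of the constants sum to $1/2$. Then $\|y_1\|^2=1+\frac12(2x^2)^H$, so $8u_1\le(2x)^{2H}$. Lemma 3 gives $u_k\le2^{-k-2}(2x)^N$. At magnification $1/\omega=2L^{1+1/N}$, the prediction $n/\|y_k\|$ has error at most $1/8$.

It remains to produce the direction of $Jy_1$. Use one-hot embeddings. Give head $i$ the scores $(0,-\tau,\log i)$ and values $(1,0,0)$ on spaces, letters and the boundary. As $\tau\to\infty$, its output tends to $n/(n+i)$ on $\mathcal T_L$. By partial fractions, an affine function of these $H$ limits equals
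$$Jy_1(\omega n)\Big/\prod_{i=1}^H(n+i).$$
Use this function as $\Phi_1$, and realize the corrections as in Lemma 2. The domain is finite, so a large finite $\tau$ gives $E<1/2$. This proves (c). $\square$

## D Proof of Theorem 3

Let $\nu=\lfloor d/2\rfloor\ge4$. We first allow *masked steps* $y\mapsto Gy+b\|y_S\|$, where $y_S$ is the restriction of $y$ to a set $S$ of coordinates.

Use one coordinate for $x$, one as a *reserve*, one as a *pool*, and the remaining $\nu-3$ as *work coordinates*. Initially the pool is zero and the work coordinates are $a_1,\dots,a_{\nu-3}$. The reserve is the positive constant that makes the constant coordinates a unit vector. Repeat the following cycle.

1. Apply the next $\nu-3$ corrections, one to each work coordinate.
2. In one masked step, replace the pool by the joint norm of the pool and the work coordinates. Set the work coordinates to zero.
3. In one masked step whose set $S$ is the reserve, write the next $\nu-3$ constants $a_j$ into the work coordinates. Rescale the reserve so that its square decreases by the sum of their squares.

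Step 3 is possible because the reserve is a known constant whose square stays above $1/2$. Steps 2 and 3 preserve $\|y\|$, so Lemma 3 still governs the corrections.

A cycle has $\nu-1$ steps and begins with $\nu-3$ corrections. The first $k-1$ steps therefore contain $k'-1\ge\alpha(k-1)$ corrections, which gives $k'\ge\alpha k$. The bound (7) holds with $k'$ in place of $k$. Take
$$1/\omega=2L^{1+2^{-k'}}\le2L^{1+2^{-\alpha k}}.$$

To remove the masks, let $\Lambda_j$ be diagonal, with entry $1$ on the set used at step $j$ and entry $\eta>0$ elsewhere. Corrections use all coordinates, so $\Lambda_1=I$. Put $\Lambda_k=I$. As $\eta\downarrow0$, the recursion
$$y_{j+1}=G_jy_j+b_j\|\Lambda_jy_j\|$$
converges to the masked recursion at each of the finitely many counts. The vectors $\tilde y_j=\Lambda_jy_j$ satisfy
$$\tilde y_{j+1}=(\Lambda_{j+1}G_j\Lambda_j^{-1})\tilde y_j+\Lambda_{j+1}b_j\|\tilde y_j\|,$$
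which is an ordinary program. For small $\eta$, none of its vectors vanishes and its error is below $1/2$. Lemma 2 completes the proof. $\square$

## E Proof of Theorem 4

The lower bounds were proved in C.1 and C.2. For the construction, embed each vector by the isometry $J$, so that normalization is division by the Euclidean norm.

Assume first that $s_0=x=\omega n$ is available exactly. For $j=1,\dots,k-1$, compute
$$z_j=\frac{(1,s_{j-1})}{\sqrt{1+s_{j-1}^2}},\qquad s_j=s_{j-1}-z_{j,2}.$$
Each $s_j$ is affine in $x,z_1,\dots,z_j$, and $0\le s_j\le s_{j-1}^3$. Apply the last normalization to
$$\Big(\frac{z_1}{\sqrt{k-1}},\dots,\frac{z_{k-1}}{\sqrt{k-1}},\,s_{k-1}\Big),$$
whose length is $\sqrt{1+s_{k-1}^2}$.

The identity $x=s_{k-1}+\sum_jz_{j,2}$ recovers $x$ from this vector by a linear functional of norm $\sqrt{1+(k-1)^2}\le k$. At magnification at most $k/\omega$, we therefore obtain
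$$\hat y=\frac{n}{\sqrt{1+s_{k-1}^2}},\qquad 0\le n-\hat y\le\frac L2(\omega L)^{2\cdot3^{k-1}}.$$
With $1/\omega=2L^{1+1/(2\cdot3^{k-1})}$, the error is below $1/8$.

Finally, one head with scores $(0,0,\log\gamma)$ and values $(\omega\gamma,0,0)$ returns $\omega\gamma n/(n+m+\gamma)$. This tends to $x$ uniformly on $\mathcal T_L$ as $\gamma\to\infty$, so a large finite $\gamma$ gives $E<1/2$. $\square$
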